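# AN ACCELERATED PROCEDURE FOR THE GREATEST LOWER BOUND TO THE RELIABILITY, MINIMUM TRACE FACTOR ANALYSIS AND THE MAX-CUT RELAXATION

Claude

*Autonomous unpublished manuscript*

Minimum trace factor analysis is dual to the semidefinite relaxation of Max-Cut. For a dense matrix of order $n$, established methods attain accuracy $\varepsilon$ with about $\sqrt n$ or about $1/\varepsilon$ matrix factorizations. In this paper it is shown that, for $\varepsilon\ge n^{-2}$, the work of about $1/\sqrt\varepsilon$ factorizations is enough. A deterministic procedure solves the relaxation for any positive semidefinite matrix to relative error $\varepsilon$ in $\tilde O(n^\omega/\sqrt\varepsilon)$ exact arithmetic operations, where $n^\omega$ is the cost of a matrix product. For a nonsingular covariance matrix the same bound, multiplied by a condition number, holds for the constrained problem that defines the greatest lower bound to the reliability. Here the error is measured against the trace of a diagonal majorant of the matrix. In both cases the optimum is certified from above and from below.

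Key words: communality, Heywood case, semidefinite programming, acceleration, computational complexity.

## 1. Introduction

Let $\Sigma_x$ be the covariance matrix of $n\ge2$ variables, and write $A\preceq B$ if $B-A$ is Gramian (positive semidefinite). Constrained minimum trace factor analysis (CMTFA) seeks the diagonal matrix $\Sigma_e$ of largest trace with

$$0\preceq\Sigma_e\preceq\Sigma_x. \tag{1}$$

Without the first inequality one has minimum trace factor analysis (MTFA). If $\Sigma_e^*$ solves the constrained problem, then

$$\rho=1-\operatorname{tr}\Sigma_e^*/1'\Sigma_x1 \tag{2}$$

is the greatest lower bound (g.l.b.) to the reliability [Jackson & Agunwamba, 1977].

Let $M$ be the set of matrices $T$ whose $n$ rows have length at least one. Ten Berge, Snijders and Zegers [1981] based their study of the g.l.b. on the inequality

$$\operatorname{tr}\Sigma_e\le\operatorname{tr}T'\Sigma_xT, \tag{3}$$

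which holds for every $T\in M$ and every diagonal $\Sigma_e$ satisfying (1). A pair $(\Sigma_e,T)$ thus encloses the g.l.b. They found that the search over $\Sigma_e$ of Woodhouse and Jackson [1977] can stop at a wrong point and becomes slow for many variables. They preferred the iterations over $T$ that stem from Bentler [1972] and Bentler and Woodward [1980]. How much work is needed to close the gap in (3) was left open.

The same question has become prominent in optimization. For a Gramian matrix $A$ one considers

$$\max\{\operatorname{tr}T'AT:\ T\text{ has unit rows}\}=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq A\}. \tag{4}$$

The right-hand side is an MTFA problem. If $A$ is the Laplacian of a graph, the left-hand side is the Max-Cut relaxation of Goemans and Williamson [1995]. Bentler's iteration has reappeared in this setting [Wang, Chang & Kolter, Note 5; Erdogdu et al., Note 1].

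Three kinds of bounds are available for solving the Max-Cut relaxation of a dense graph to relative error $\varepsilon$. Here $\omega\in(2,3]$ is any exponent for which matrices of order $n$ can be multiplied in $O(n^\omega)$ operations (for a recent value see OpenAI [Note 4]), and $\tilde O$ suppresses powers of logarithms.

- Interior point methods need $\tilde O(n^{\omega+1/2})$ operations [Helmberg et al., 1996].
- First-order methods that evaluate matrix functions need $\tilde O(1/\varepsilon)$ iterations, hence $\tilde O(n^\omega/\varepsilon)$ operations [Jambulapati & Tian, Note 2; cf. Zhao, Note 6].
- The randomized method of Lee and Padmanabhan [Note 3] needs $\tilde O(n^2/\varepsilon^{3.5})$ operations.

We shall prove the deterministic bound

$$\tilde O(n^\omega/\sqrt\varepsilon)\qquad(n^{-2}\le\varepsilon\le1) \tag{5}$$

for every Gramian $A$ (Theorem 2). It is smaller than all three bounds by a power of $n$ when $\varepsilon=n^{-c}$ with $(\omega-2)/3<c<1$. For $\varepsilon=n^{-1/2}$, for instance, the exponent falls from $\omega+1/2$ to $\omega+1/4$. The result is derived from a corresponding one for CMTFA of a nonsingular matrix, which contains a condition number (Theorem 1).

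Two observations are behind (5). First, the uniqueness proof of ten Berge et al. [1981, Lemma 2.4] has a quantitative form, with a constant that does not depend on $n$. This makes room for acceleration. Second, acceleration is obstructed by variables whose partial derivatives suddenly become large, but only a few such variables can arise before there is an opportunity for substantial progress. These few can be treated by corrections of low rank.

Several familiar devices are used along the way:

- smoothing by the matrix exponential [Nesterov, 2007];
- acceleration with a search towards an auxiliary point [Nemirovski, 1982; Nesterov, 1983];
- truncation of large gradients [Allen-Zhu & Orecchia, 2019];
- low-rank maintenance of an inverse [e.g., Cohen, Lee & Song, 2021].

Sidford and Tian [2018] met a related obstruction in linear programs and resolved it by sampling coordinates.

Section 2 introduces a smoothed criterion. Section 3 gives a procedure that halves its error, and Section 4 bounds the cost of that procedure. The two theorems follow in Section 5. All counts refer to exact real arithmetic, including comparisons and square roots.

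## 2. Some Properties of a Smoothed Criterion

A diagonal matrix $W\succeq\Sigma_x$ will be called a *majorant* if none of its diagonal entries is less than half their mean. Any diagonal $V\succeq\Sigma_x$ yields the majorant $V+n^{-1}(\operatorname{tr}V)I$, which has twice its trace. Let $W$ be a majorant, let $\Sigma_x\succeq\gamma W$ with $\gamma>0$, and define

$$\kappa=\operatorname{tr}\Sigma_x/(\gamma\operatorname{tr}W)\ge1. \tag{6}$$

For a correlation matrix with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, the choice $W=\lambda_{\max}I$ allows $\kappa=1/\lambda_{\min}$.

Put $R=\frac12W^{-1/2}\Sigma_xW^{-1/2}$ and $w_i=W_{ii}/\operatorname{tr}W$. Then

$$\tfrac12\gamma I\preceq R\preceq\tfrac12I,\qquad \sum w_i=1,\qquad w_i\ge\frac1{2n}.$$

For a vector $\theta$ let $\Theta$ be the corresponding diagonal matrix, and let $\|\theta\|^2=\sum w_i\theta_i^2$. Call $\theta$ *admissible* if $0\preceq\Theta\preceq R$. This means that $\Sigma_e=2W\Theta$ satisfies (1). Let $m$ be the maximum of $w'\theta$ over admissible vectors.

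Fix $\mu>0$ and $L\ge\max(1,\log(2n/\mu))$ with $\mu L\le1/4$. Define

$$X(\theta)=n^{-1}\exp\big((\Theta-R)/\mu\big),\qquad f(\theta)=-w'\theta+\mu\operatorname{tr}X(\theta). \tag{7}$$

The function $f$ is convex. Its gradient is $x(\theta)-w$, where $x(\theta)$ is the diagonal of $X(\theta)$. Let $\theta^*$ minimize $f$ over the cube $Q=[0,1]^n$, and let $f^*=f(\theta^*)$.

### Lemma 2.1. The Criterion Has a Separable Upper Bound

If $|h_i|\le\mu$ for all $i$, then

$$f(\theta+h)-f(\theta)\le\sum_i\big[(x_i(\theta)-w_i)h_i+x_i(\theta)h_i^2/\mu\big]. \tag{8}$$

*Proof.* For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ [Golden, 1965; Thompson, 1965]. Hence for every $h$

$$\operatorname{tr}X(\theta+h)\le\sum_ix_i(\theta)e^{h_i/\mu}. \tag{9}$$

Now use $e^s\le1+s+s^2$ for $|s|\le1$. □

### Lemma 2.2. A Change of Gradient Implies a Gain at the Midpoint

For nonnegative vectors put $H(x,\tilde x)=\sum(\sqrt{x_i}-\sqrt{\tilde x_i})^2$. If $x=x(\theta)$ and $\tilde x=x(\tilde\theta)$, then

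$$f(\tilde\theta)\ge f(\theta)+(x-w)'(\tilde\theta-\theta)+\mu H(x,\tilde x), \tag{10}$$

$$f\big(\tfrac12(\theta+\tilde\theta)\big)\le\tfrac12\big(f(\theta)+f(\tilde\theta)\big)-\tfrac14\mu H(x,\tilde x). \tag{11}$$

*Proof.* Take $h_i=\mu\log(x_i/\tilde x_i)$. Convexity at $\theta$ and (9) at $\tilde\theta$ give

$$\mu\operatorname{tr}X(\theta)+x'(\tilde\theta+h-\theta)\le\mu\operatorname{tr}X(\tilde\theta+h)\le\mu\operatorname{tr}X(\tilde\theta)+\mu\sum(x_i-\tilde x_i).$$

Since $x_i\log(x_i/\tilde x_i)-x_i+\tilde x_i\ge(\sqrt{x_i}-\sqrt{\tilde x_i})^2$, this yields (10). For (11), apply (10) from the midpoint to both endpoints, average, and use the triangle inequality for $\sqrt H$. □

### Lemma 2.3. A Point With a Small Criterion Value Is Nearly Admissible

Let $\theta\in Q$ and $f(\theta)\le1$. Then $\Theta\preceq R+\mu LI$, the vector $\hat\theta=\theta/(1+2\mu L/\gamma)$ is admissible, and

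$$w'\hat\theta\ge w'\theta-\kappa L\mu. \tag{12}$$

Moreover,

$$-m-\kappa L\mu\le f^*\le-m+\mu. \tag{13}$$

*Proof.* We have $\mu\operatorname{tr}X(\theta)\le2$, so no eigenvalue of $\Theta-R$ exceeds $\mu\log(2n/\mu)$. Since $R+\mu LI\preceq(1+2\mu L/\gamma)R$, the vector $\hat\theta$ is admissible. Also

$$w'(\theta-\hat\theta)=(2\mu L/\gamma)\,w'\hat\theta\le(2\mu L/\gamma)\sum w_iR_{ii}=\kappa L\mu.$$

Every admissible vector $u$ has $\operatorname{tr}X(u)\le1$, and therefore

$$f(u)\le-w'u+\mu. \tag{14}$$

This gives the upper bound in (13). The lower bound follows from $f^*\ge-w'\theta^*$ and (12). □

### Lemma 2.4. The Criterion Grows Quadratically Away From Its Minimum

We have $x_i(\theta^*)\ge w_i$ for all $i$, and for every $\theta\in Q$

$$f(\theta)-f^*\ge\tfrac12\|\theta-\theta^*\|^2. \tag{15}$$

*Proof.* By Lemma 2.3, $\theta_i^*\le3/4$. The partial derivatives at $\theta^*$ are therefore nonnegative, which is the first assertion.

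Let $(s_j,u_j)$ and $(s_k^*,u_k^*)$ be the eigenvalues and orthonormal eigenvectors of $\Theta-R$ and $\Theta^*-R$, and put $\varphi(s)=(\mu/n)e^{s/\mu}$. Since $(x(\theta^*)-w)'(\theta-\theta^*)\ge0$,

$$f(\theta)-f^*\ge\sum_{j,k}(u_j'u_k^*)^2\big[\varphi(s_j)-\varphi(s_k^*)-\varphi'(s_k^*)(s_j-s_k^*)\big].$$

For all real $s$ one has $e^s-1-s\ge s^2/(2+|s|)$. All the eigenvalues lie in $[-\frac12,1]$, so $2\mu+|s_j-s_k^*|\le2$. The bracket is thus at least $\frac12\varphi'(s_k^*)(s_j-s_k^*)^2$. Summing gives

$$f(\theta)-f^*\ge\tfrac12\operatorname{tr}X(\theta^*)(\Theta-\Theta^*)^2\ge\tfrac12\|\theta-\theta^*\|^2.\qquad\square$$

The last step is the counterpart of the uniqueness argument of ten Berge et al. Their null vector without zero elements is replaced by the matrix $X(\theta^*)$, whose diagonal is bounded from below.

## 3. A Procedure That Halves the Error

Suppose that $0<\Delta\le2$, and that a point $\theta\in Q$ with $f(\theta)\le\min(1,f^*+\Delta)$ is given. Define

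$$\alpha=\sqrt{\Delta+\mu},\quad \eta=\frac{\Delta}{1024\alpha},\quad \tau=\frac{\mu}{25000},\quad r=\lceil12n\eta\rceil,\quad \delta=\min\Big(\frac\Delta{200},\frac\eta{12}\Big). \tag{16}$$

In this section $x$ denotes a computed nonnegative vector with $|x_i-x_i(\theta)|\le\delta w_i$, and $g=x-w$.

The procedure keeps an auxiliary point $z\in Q$, initially equal to $\theta$. It consists of *legs*, and each leg consists of short *steps*. During a leg all but a few coordinates of $\theta$ follow one straight line. A leg that ends with an update of $z$ is said to end in a *turn*. The procedure stops after $\lceil4/\alpha\rceil$ turns.

At the start of a leg, let $\theta^0$ be the current point and compute its vector $x^0$. Variable $i$ is called *light* throughout the leg if $x_i^0\le4w_i$, and *heavy* otherwise. The truncated gradient $\xi$ belonging to a vector $x$ is defined by

$$\xi_i=\min(x_i,32w_i)-w_i\ \ \text{(light)},\qquad \xi_i=\min(x_i,2w_i)-w_i\ \ \text{(heavy)}. \tag{17}$$

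Let $P(\xi)$ minimize $\xi'u+\|u-z\|^2/(2\alpha)$ over $u\in Q$. Its elements are $z_i-\alpha\xi_i/w_i$, clipped to $[0,1]$. Let $\xi^0$ belong to $x^0$, and put $a=P(\xi^0)$. The line of the leg is

$$y(t)=(1-t)\theta^0+tb,\qquad b_i=a_i\ \ \text{(light)},\qquad b_i=-\theta_i^0\ \ \text{(heavy)}. \tag{18}$$

Starting from $t=0$ and $\theta=\theta^0$, the following instructions are repeated.

(i) If $t\ge1/4$, or if $\theta$ differs from $y=y(t)$ in more than $r$ coordinates, end the leg.

(ii) Compute $x$ at $\theta$. If $H(x,x^0)>\eta$, replace $\theta$ by $\frac12(\theta+\theta^0)$ and end the leg.

(iii) Put $G=g'\theta-\xi'a$. If $G\le\Delta/8+\|a-z\|^2/(2\alpha)$, replace $z$ by $z^+=P(\xi)$ and end the leg. This is a turn.

(iv) Otherwise make a step. Put $t^+=t+\tau(1-t)$, $y^+=y(t^+)$ and $p=\theta+\tau(a-\theta)$. Replace $(t,\theta)$ by $(t^+,\theta^+)$, where $\theta^+$ is given by the table.

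| Case | Variable | Condition | $\theta_i^+$ |
|---|---|---|---|
| 1 | light | $x_i\le8w_i$ | $\min(y_i^+,\,p_i+\tau)$ |
| 2 | light | $8w_i<x_i\le32w_i$ | $p_i$ |
| 3 | light | $x_i>32w_i$ | $(1-2\tau)\theta_i$ |
| 4 | heavy | $x_i>2w_i$ | $\max(y_i^+,\,\theta_i-3\tau)$ |
| 5 | heavy | $x_i\le2w_i$ | $p_i$ |

In Cases 1 and 4 a variable stays on the line or is driven back to it. It can leave the line only in the other cases, where $x_i$ differs markedly from $x_i^0$.

Note that $y^+=y+\tau(b-y)$ and that $t$ never exceeds $1/2$. By induction,

$$0\le\theta_i\le y_i\le1\ \ \text{(light)},\qquad 0\le y_i\le\theta_i\le1\ \ \text{(heavy)}. \tag{19}$$

Indeed, (19) implies $p_i\le y_i^+$ for light and $p_i\ge y_i^+$ for heavy variables, and each line of the table then preserves (19). Hence $\theta$ remains in $Q$.

### Lemma 3.1. At a Turn Either the Error Is Small or $z$ Approaches the Minimum

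At every turn

$$f(\theta)-f^*\le\frac\Delta4+\frac{\|z-\theta^*\|^2-\|z^+-\theta^*\|^2}{2\alpha}. \tag{20}$$

Moreover, $\|z-\theta^*\|^2\le4\Delta$ during every leg.

*Proof.* Put $q(u)=\xi'u+\|u-z\|^2/(2\alpha)$. Convexity, the inequalities $\xi\le g$ and $\theta^*\ge0$, and the test in (iii) give

$$f(\theta)-f^*\le g'(\theta-\theta^*)+\delta\le G+\xi'(a-\theta^*)+\delta\le\frac\Delta8+\delta+q(a)-\xi'\theta^*. \tag{21}$$

The point $a$ minimizes the same quadratic with $\xi^0$ in place of $\xi$. Therefore

$$q(a)-q(z^+)\le(\xi-\xi^0)'(a-z^+)-\frac{\|a-z^+\|^2}{2\alpha}\le\frac\alpha2\sum\frac{(\xi_i-\xi_i^0)^2}{w_i}.$$

By (17), $|\xi_i-\xi_i^0|\le2\sqrt{32w_i}\,\big|\sqrt{x_i}-\sqrt{x_i^0}\big|$. Since the leg did not end in (ii), it follows that $q(a)-q(z^+)\le64\alpha\eta=\Delta/16$. Finally, $z^+$ minimizes $q$, so

$$q(z^+)\le q(\theta^*)-\|z^+-\theta^*\|^2/(2\alpha).$$

Substitution in (21), with $\delta\le\Delta/16$, proves (20).

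Initially $\|z-\theta^*\|^2\le2\Delta$, by (15). By (20) a turn adds at most $\alpha\Delta/2$ to this quantity, and fewer than $4/\alpha$ turns precede any leg. □

### Lemma 3.2. Every Step Reduces a Penalized Criterion

Define

$$\psi=f(\theta)+16\sum_{\text{light}}w_i(y_i-\theta_i). \tag{22}$$

Consider a step from a point with $f(\theta)\le f^*+\Delta$. Let $J$ be the set of variables in Case 1 or 4 for which $\theta_i^+\ne y_i^+$. Then

$$\psi^+\le\psi-\frac{\tau\Delta}{16}-\frac{\tau|J|}{2n}. \tag{23}$$

*Proof.* By (15) and Lemma 3.1, $\|z-\theta\|^2\le(2+\sqrt2)^2\Delta\le12\Delta$. The test in (iii) has failed and $\alpha\le3/2$. Hence

$$G>\Delta/8,\qquad\|a-\theta\|^2\le2\|a-z\|^2+24\Delta\le192\,G. \tag{24}$$

Let $h=\theta^+-\theta$, so that $|h_i|\le3\tau$. For a light variable, $y_i-\theta_i$ changes by $p_i-\theta_i^+-\tau(y_i-\theta_i)\le p_i-\theta_i^+$. From (8), allowing for the error in $x$, we obtain $\psi^+-\psi\le\sum c_i+6\tau\delta$, where

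$$c_i=g_ih_i+x_ih_i^2/\mu+\begin{cases}16w_i(p_i-\theta_i^+)&\text{(light)}\\0&\text{(heavy).}\end{cases}$$

Put $G_i=g_i\theta_i-\xi_ia_i$. We claim that

$$c_i\le-\tau G_i+\frac{32\tau^2}\mu w_i(a_i-\theta_i)^2-\tau w_i1_{i\in J}. \tag{25}$$

In Cases 2 and 5 we have $\xi_i=g_i$, $h_i=\tau(a_i-\theta_i)$ and $x_i\le32w_i$, and (25) is immediate.

In Case 1, again $\xi_i=g_i$. Write $h_i=\tau(a_i-\theta_i)+k$, where $0\le k\le\tau$, and $k=\tau$ if $i\in J$. Since $x_i\le8w_i$,

$$c_i\le-\tau G_i+\frac{16\tau^2}\mu w_i(a_i-\theta_i)^2+w_ik\Big(7+\frac{16\tau}\mu-16\Big).$$

The last term is at most $-w_ik$.

In Case 3 we have $\xi_i=31w_i$, $h_i=-2\tau\theta_i$ and $p_i-\theta_i^+=\tau(a_i+\theta_i)$. Since $x_i>32w_i$,

$$c_i+\tau G_i\le\tau\theta_i\big[17w_i-x_i(1-4\tau/\mu)\big]-15\tau w_ia_i\le0.$$

In Case 4 put $k=-h_i=\min(\theta_i-y_i^+,3\tau)$. Because $\theta_i^0\ge y_i$,

$$\theta_i-y_i^+=(\theta_i-y_i)+\tau(\theta_i^0+y_i)\ge2\tau\theta_i,$$

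so $k\ge2\tau\theta_i$. Here $g_i>w_i$ and $x_i<2g_i$, whence $c_i\le-\frac34g_ik\le-\tau g_i\theta_i$. If $i\in J$, then $k=3\tau$ and $c_i\le-2\tau g_i\le-\tau g_i\theta_i-\tau w_i$. Since $\xi_i=w_i$, we have $g_i\theta_i\ge G_i$, and (25) follows.

Summing (25) and using (24) gives

$$\psi^+-\psi\le-\tau G\,(1-6144\tau/\mu)+6\tau\delta-\tau|J|/(2n).$$

Now $6144\tau/\mu<1/4$ and $6\delta<G/4$, so (23) follows from $G>\Delta/8$. □

### Lemma 3.3. The Error Is Halved in Few Legs

The procedure stops after $O(\alpha/\mu)$ legs and $O(1/\mu)$ steps in all. The criterion never exceeds its initial value, and at the final point it is at most $f^*+\Delta/2$.

*Proof.* At the start of a leg $\psi=f(\theta^0)$, and $f(\theta)\le\psi$ by (19). Thus Lemma 3.2 applies inductively, and after $s$ steps $f(\theta)\le f(\theta^0)-s\tau\Delta/16$.

Suppose that the leg ends in (ii). The computed vectors satisfy $H(x,x(\theta))\le\delta$ and $H(x^0,x(\theta^0))\le\delta$. Hence

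$$H(x(\theta),x(\theta^0))\ge\eta/3-2\delta\ge\eta/6.$$

By (11), the leg reduces $f$ by at least $s\tau\Delta/32+\mu\eta/24$.

Every leg of $s$ steps therefore reduces $f$ by at least $s\tau\Delta/32$. The total reduction is at most $\Delta$. So there are at most $32/\tau$ steps, and at most $24\Delta/(\mu\eta)$ legs end in (ii).

A leg that reaches $t\ge1/4$ has at least $1/(4\tau)$ steps. There are $O(1)$ such legs.

Next suppose that a step leaves more than $r$ coordinates off the line. Each of these belongs to $J$ or to one of Cases 2, 3 and 5. In those three cases

$$\Big(\sqrt{x_i}-\sqrt{x_i^0}\Big)^2\ge(2-\sqrt2)^2w_i\ge\frac1{6n}.$$

Since $H(x,x^0)\le\eta$, these cases contain at most $6n\eta$ variables. Consequently $|J|>6n\eta$, and by (23) the leg reduces $f$ by at least $3\tau\eta$. There are at most $\Delta/(3\tau\eta)$ such legs.

The remaining $\lceil4/\alpha\rceil$ legs end in turns. As $\Delta/\eta=1024\alpha$ and $\alpha^2\ge\mu$, all these numbers of legs are $O(\alpha/\mu)$.

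Finally, average (20) over the turns. The right-hand side telescopes, and its average is at most $\Delta/4+\Delta/4$. The last turn has the smallest value of $f$. □

## 4. The Cost of a Step

If each step required a new matrix exponential, Lemma 3.3 would give no improvement over earlier methods. We now show that expensive work is needed only once per leg. The difficulty is that the line (18) may run far outside the admissible set, although the corrected point $\theta$ does not.

Products, inverses and Cholesky factors of positive definite matrices cost $O(n^\omega)$ operations. Two further published results will be used.

(A) For a symmetric $S$ of spectral norm at most one and $0<\beta<1/2$, one can compute deterministically a square $U$ and a diagonal $\Lambda$ such that $S-U\Lambda U'$ and $U'U-I$ have spectral norm at most $\beta$. This takes $n^\omega\operatorname{polylog}(n/\beta)$ operations [Sobczyk, 2025].

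(B) For every $d$ there is a polynomial $\pi_d$ of degree at most $d$ with

$$\sup_{s\ge0}\big|e^{-s}-\pi_d\big((1+s/d)^{-1}\big)\big|=O(d2^{-d}).$$

Its coefficients are of size $d^{O(d)}$ and can be found to the required precision in $\operatorname{poly}(d)$ operations [Saff, Schönhage & Varga, 1976; Sachdeva & Vishnoi, 2014].

### Lemma 4.1. Inverse Powers Are Cheap When Few Coordinates Leave a Line

Let $I\preceq\Omega_0\preceq\lambda I$, and let $\Omega_1$ be symmetric with spectral norm at most $\lambda$. Let positive integers $r,d$ and a tolerance $0<\beta<1/2$ be given. Consider queries that consist of a number $t\in[0,1]$ and a diagonal $E$ with at most $r$ nonzero entries, such that

$$\Omega=\Omega_0+t\Omega_1+E\succeq I.$$

After a preparation of $n^\omega$ operations, the diagonals of $\Omega^{-1},\dots,\Omega^{-d}$ can be found within $\beta$ in $n^{\omega-1}r$ operations per query. Both counts hold up to a factor polynomial in $d$ and $\log(n\lambda/\beta)$.

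*Proof.* For $r\ge n$ direct inversion suffices, so let $r<n$. Factor $\Omega_0=CC'$ and put $S=-C^{-1}\Omega_1C'^{-1}$, which has norm at most $\lambda$. Let $\sigma$ be the larger of zero and the $(r+1)$th largest eigenvalue of $S$. For any query,

$$I-tS+C^{-1}EC'^{-1}\succeq\lambda^{-1}I.$$

The span of the first $r+1$ eigenvectors of $S$ contains a nonzero vector annihilated by $C^{-1}EC'^{-1}$. Hence $1-t\sigma\ge1/\lambda$.

Use (A) to split off the positive ones among the $r$ largest eigenvalues of $S$. This gives an $n\times r$ matrix $F$ and a number $\hat\sigma$ with

$$S-FF'\preceq\hat\sigma I,\qquad0\le\hat\sigma\le\sigma+1/(2\lambda),\qquad FF'\preceq2\lambda I.$$

Let $t_1$ be the largest $t\le1$ with $1-t\hat\sigma\ge1/(2\lambda)$. Every query has $t\le t_1$. Define

$$B(t)=C\big(I-t(S-FF')\big)C'=\Omega_0+tB_1.$$

The norm of $B_1$ is at most $3\lambda^2$, and on $[0,t_1]$

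$$(2\lambda)^{-1}I\preceq B(t)\preceq4\lambda^2I. \tag{26}$$

Furthermore $\Omega=B(t)+U\Phi U'$. Here $U$ consists of $CF$ and at most $r$ columns of the identity matrix, and $\Phi$ is diagonal, containing $-t$ and the nonzero entries of $E$.

Next we approximate $B(t)^{-1}$. For $s\in[0,t_1]$ put

$$\ell(s)=\max\{\min(s,t_1-s),\ (6\lambda^3)^{-1}\}.$$

By (26) and the bound on $B_1$, the matrices $B(s)\pm\ell(s)B_1$ are Gramian. Thus for $|t-s|\le\ell(s)/2$ the $j$th term of

$$B(t)^{-1}=\sum_{j\ge0}(s-t)^j\big(B(s)^{-1}B_1\big)^jB(s)^{-1} \tag{27}$$

has norm at most $2\lambda2^{-j}$. Such intervals, with centers $0$, $t_1$, $2^{-k}t_1$ and $(1-2^{-k})t_1$ for $1\le k\le O(\log2\lambda)$, cover $[0,t_1]$.

On each interval, truncate (27) after $O(\log(d\lambda/\beta))$ terms, and call the resulting symmetric matrix polynomial $N=N(t)$. By (26), $N^{-1}$ can be made to lie within $\beta/(8d)$ of $B(t)$. Then $\tilde\Omega=N^{-1}+U\Phi U'$ is equally close to $\Omega\succeq I$, so $\tilde\Omega^{-j}$ is within $\beta$ of $\Omega^{-j}$ for $j\le d$. The preparation ends with computing, on each interval, the coefficient matrices of the polynomials $N(t)^j$ and $N(t)^jCF$ for $j\le d$.

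For a query, the matrices $N^jU$ and the diagonals of $N^j$ are obtained by evaluating $O(dnr)$ stored scalar polynomials. The Woodbury identity gives

$$\tilde\Omega^{-1}=N-NUZU'N,\qquad Z=(I+\Phi U'NU)^{-1}\Phi.$$

The inverse in $Z$ exists because $N$ and $\tilde\Omega$ are nonsingular. Repeated multiplication on the left by $\tilde\Omega^{-1}$ shows that

$$\tilde\Omega^{-j}=N^j+\sum_{k,l=1}^{j}(N^kU)\,Z_{kl}^{(j)}\,(N^lU)'. \tag{28}$$

The blocks $Z_{kl}^{(j)}$ have order at most $2r$, and they follow recursively from $Z$ and the matrices $U'N^kU$. The diagonal of (28) therefore needs $\operatorname{poly}(d)$ matrix products, each with one dimension at most $n$ and two dimensions at most $2r$. Each product costs $O(nr^{\omega-1})\le O(n^{\omega-1}r)$. □

### Lemma 4.2. The Cost of Halving the Error

Up to powers of $\log(n/(\mu\Delta))$ and $L$, the procedure of Section 3 needs at most

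$$n^\omega\,\frac{\sqrt{\Delta+\mu}}\mu+\frac{n^{\omega-1}}\mu \tag{29}$$

operations.

*Proof.* At all points visited $f(\theta)\le1$. By Lemma 2.3,

$$\Omega=I+d^{-1}\big(LI-(\Theta-R)/\mu\big)\succeq I.$$

By (B), $n^{-1}e^L\pi_d(\Omega)$ is within $\delta/(4n)$ of $X(\theta)$ for some $d=O(L+\log(n/\delta))$. So $x$ can be obtained from the diagonals of $\Omega^{-1},\dots,\Omega^{-d}$, with a tolerance $\beta$ for which $\log(1/\beta)$ is polynomial in $d$. Negative computed values are replaced by zero.

The vector $x^0$ is computed directly. Whenever (ii) is reached, $\theta$ differs from $y(t)$ in at most $r$ coordinates. Thus Lemma 4.1 applies with $\lambda=O(1/\mu)$, and one preparation serves the whole leg. By Lemma 3.3 there are $O(\alpha/\mu)$ preparations and $O(1/\mu)$ queries. Since $r\le n\alpha+1$, we obtain (29). □

## 5. The G.L.B., MTFA and the Max-Cut Relaxation

It remains to let $\mu$ decrease and to recover the two sides of (3).

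*Theorem 1.* Let a nonsingular covariance matrix $\Sigma_x$, a majorant $W$ and a number $\gamma>0$ with $\Sigma_x\succeq\gamma W$ be given. Let $\kappa$ be as in (6), and let $n^{-2}\le\varepsilon\le1$. A deterministic algorithm finds a diagonal $\Sigma_e$ satisfying (1) and a matrix $T\in M$ with

$$\operatorname{tr}T'\Sigma_xT-\operatorname{tr}\Sigma_e\le\varepsilon\operatorname{tr}W \tag{30}$$

in $\tilde O(\kappa n^\omega/\sqrt\varepsilon)$ operations. The suppressed factor is a power of $\log(n\kappa/\varepsilon)$.

*Proof.* Put $\mu_*=c\varepsilon/(\kappa\log(2n\kappa/\varepsilon))$ and $L=\log(2n/\mu_*)$. By choosing the absolute constant $c$ small, $\kappa L\mu_*$ can be made smaller than any fixed multiple of $\varepsilon$. Let $\mu$ run through $2^j\mu_*,\dots,2\mu_*,\mu_*$, where the first value satisfies $1\le8\kappa L\mu<2$. The conditions of Section 2 hold for all these values.

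Each level starts from an admissible point with

$$f(\theta)-f^*\le8\kappa L\mu. \tag{31}$$

At the first level $\theta=0$ will do, by (13), (14) and $m\le1/2$. At any level, apply the halving procedure repeatedly until $\Delta\le\mu^4/n$. The resulting point has $w'\theta\ge-f(\theta)\ge m-2\mu$. Its shrunken version from Lemma 2.3 therefore satisfies

$$w'\hat\theta\ge m-2\mu-\kappa L\mu.$$

By (13) and (14), the error of $\hat\theta$ at the next level $\mu'=\mu/2$ is at most $5\mu'+3\kappa L\mu'$. So (31) is restored.

Throughout, $\Delta\le8\kappa L\mu$, and the number of halvings is polylogarithmic. By Lemma 4.2 the total cost, for any $0<\varepsilon\le1$, is

$$\tilde O\big(\kappa n^\omega/\sqrt\varepsilon+\kappa n^{\omega-1}/\varepsilon\big). \tag{32}$$

The first term dominates when $\varepsilon$ is at least a constant multiple of $n^{-2}$.

Now let $\mu=\mu_*$, let $\theta$ be the final point, and let $X=X(\theta)$. By (10) applied at $\theta^*$,

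$$H(x(\theta^*),x(\theta))\le\mu^3/n\le\mu^2w_i\quad\text{for every }i.$$

Since $x_i(\theta^*)\ge w_i$, it follows that $\sqrt{X_{ii}}\ge(1-\mu)\sqrt{w_i}$.

Apply (8) with $h=-\mu^3\theta$. Using $\mu\operatorname{tr}X\le2$ and $f(\theta+h)\ge f(\theta)-\mu^4$, we find $(x(\theta)-w)'\theta\le3\mu$. Also $\operatorname{tr}(R-\Theta)X\le\mu$, because $se^{-s/\mu}\le\mu$ for all real $s$. Hence

$$\operatorname{tr}RX\le w'\theta+4\mu.$$

Compute $X^{1/2}=n^{-1/2}\exp((\Theta-R)/(2\mu))$ within $\mu/\sqrt{2n}$ in Frobenius norm, which by (B) costs $\tilde O(n^\omega)$. Divide the result by $1-2\mu$ and call it $Y$. Row $i$ of $Y$ has length at least $\sqrt{w_i}$, and $\operatorname{tr}Y'RY\le w'\theta+O(\mu)$.

Let $T$ be obtained by dividing row $i$ of $Y$ by $\sqrt{w_i}$, and let $\Sigma_e=2W\hat\Theta$. Then $T\in M$ and (1) holds. By (12),

$$\operatorname{tr}T'\Sigma_xT-\operatorname{tr}\Sigma_e=2(\operatorname{tr}W)(\operatorname{tr}Y'RY-w'\hat\theta)=O(\kappa L\mu)\operatorname{tr}W.$$

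This gives (30) and completes the proof of Theorem 1.

By (2) and (3), the output encloses the g.l.b. in an interval of length at most $\varepsilon\operatorname{tr}W/1'\Sigma_x1$. The lower end is itself a valid lower bound to the reliability. If no covariance is negative, the diagonal matrix of row sums dominates $\Sigma_x$. It yields a majorant of trace $2\cdot1'\Sigma_x1$, and the length of the interval is then at most $2\varepsilon$.

For problem (4) the condition number can be removed, by solving a short sequence of well-conditioned CMTFA problems.

*Theorem 2.* Let $A$ be any Gramian matrix of order $n$, and let $n^{-2}\le\varepsilon\le1$. A deterministic algorithm finds a matrix $T$ with unit rows and a diagonal $D\succeq A$ with

$$\operatorname{tr}T'AT\ge(1-\varepsilon)\operatorname{tr}D \tag{33}$$

in $\tilde O(n^\omega/\sqrt\varepsilon)$ operations. The suppressed factor is a power of $\log n$.

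*Proof.* Zero rows and columns of $A$ can be set aside, so every diagonal $D\succeq A$ may be assumed positive definite. Let $D^*$ attain the minimum $v$ in (4), and put $\varepsilon_1=\varepsilon/100$. Start with $D=(\operatorname{tr}A)I$, for which $\operatorname{tr}D\le nv$.

Given a diagonal $D\succeq A$, define

$$V=D+n^{-1}(\operatorname{tr}D)I,\qquad\Sigma_x=V+D-A,\qquad W=2V.$$

Then $W$ is a majorant and $\Sigma_x\succeq W/2$, so that $\kappa\le2$. Also $\operatorname{tr}W=4\operatorname{tr}D$. Run the algorithm of Theorem 1 with accuracy $\varepsilon_1$. By (32) this costs $\tilde O(n^\omega/\sqrt\varepsilon)$. Put $D^+=V+D-\Sigma_e$. By (1), $D^+\succeq A$.

For a positive diagonal $D$, the condition $D\succeq A$ is equivalent to $A^{1/2}D^{-1}A^{1/2}\preceq I$. Therefore the harmonic mean

$$D_h=2\big(D^{-1}+D^{*-1}\big)^{-1}$$

satisfies $D_h\succeq A$. It also satisfies $D_h\preceq2D\preceq V+D$, so $V+D-D_h$ obeys (1). Comparing this matrix with $\Sigma_e$ by means of (3) and (30) gives

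$$\operatorname{tr}D^+\le\operatorname{tr}D_h+4\varepsilon_1\operatorname{tr}D\le\big(\tfrac12+4\varepsilon_1\big)\operatorname{tr}D+\tfrac12v.$$

After $O(\log(n/\varepsilon))$ replacements of $D$ by $D^+$ we have $\operatorname{tr}D\le(1+10\varepsilon_1)v$.

Keep this $D$ and run the algorithm once more. Since $\operatorname{tr}D^+\ge v$, we have $\operatorname{tr}\Sigma_e\le\operatorname{tr}V+10\varepsilon_1\operatorname{tr}D$. Call the returned matrix $T_0$, with rows $t_i'$ of Euclidean length $|t_i|\ge1$. By (30),

$$\operatorname{tr}T_0'(D-A)T_0+\sum V_{ii}(|t_i|^2-1)\le14\varepsilon_1\operatorname{tr}D.$$

Let $T$ be $T_0$ with its rows normalized. Since $0\preceq D-A\preceq V$ and $(|t_i|-1)^2\le|t_i|^2-1$,

$$\operatorname{tr}T'(D-A)T\le2\operatorname{tr}T_0'(D-A)T_0+2\sum V_{ii}(|t_i|-1)^2\le28\varepsilon_1\operatorname{tr}D.$$

As $\operatorname{tr}T'DT=\operatorname{tr}D$, this implies (33) and completes the proof of Theorem 2.

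Taking for $A$ the Laplacian of a graph with nonnegative weights gives (5) for the Max-Cut relaxation.

For MTFA, let $\Sigma_x$ be any covariance matrix, singular or not, with off-diagonal part $\Sigma_0$. Let $W\succeq\Sigma_x$ be diagonal, and take $A=W-\Sigma_0$, so that $0\preceq A\preceq2W$. Then $\Sigma_0+D-W$ is a Gramian matrix with the observed covariances. For $n^{-2}\le\varepsilon\le1/2$ its trace exceeds the minimum by at most $4\varepsilon\operatorname{tr}W$.

These results have limits. The constants in (16) were chosen for ease of proof, rounding errors have not been analyzed, and no claim is made about practical speed or about optimality of the exponent $1/2$. Interior point methods have the better bound when $\varepsilon$ is well below $1/n$. For a long test dominated by one general factor, $1-\rho$ is itself of order $1/n$, so Theorem 1 improves on those methods mainly when the common factors are weak or numerous. Theorem 2 needs no assumption on the spectrum, rank or sparsity of the Gramian matrix.

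## REFERENCE NOTES

1. Erdogdu, M. A., Ozdaglar, A., Parrilo, P. A. & Vanli, N. D. *Convergence rate of block-coordinate maximization Burer-Monteiro method for solving large SDPs.* arXiv:1807.04428.
2. Jambulapati, A. & Tian, K. *Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations.* arXiv:2303.15627.
3. Lee, Y. T. & Padmanabhan, S. *An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints.* arXiv:1903.01859.
4. OpenAI. *An upper bound of 9/4 for the matrix multiplication exponent.* Preprint, 2026.
5. Wang, P.-W., Chang, W.-C. & Kolter, J. Z. *The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints.* arXiv:1706.00476.
6. Zhao, R. *The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones.* arXiv:2207.13198.
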